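# Rate-Optimal Model Selection with Private Pairwise Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons from surveys and recommender systems are often perturbed by randomized response and then aggregated under the Bradley–Terry–Luce (BTL) or the Thurstone–Mosteller (TM) model. We determine how much private data is needed to choose between the two. With $m$ items and an effective number $N\ge1$ of comparisons per item, the minimax squared separation is of order $1/(\sqrt m\,N)$. This is smaller by a factor $\sqrt m$ than the known threshold for goodness-of-fit testing. The likelihood rule of Xu, Sun and Cheng misses this factor: we construct BTL instances, at squared separation of order $1/N$, on which it selects the TM model with probability close to one. A test based on four-cycles attains the optimal rate. Selection remains possible when privacy is too strong for the item scores to be estimated. Its limit is $N\asymp m^{-1/k^\star}$, where the integer $k^\star$ depends on the range of the scores. For a small range, $k^\star=4$ and we find the minimax rate for every $N$. For a large range, $k^\star\ge6$.

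## 1 Introduction

Pairwise comparisons are a common way to elicit preferences in opinion surveys, product studies and the evaluation of language models. Because the answers can be sensitive, a platform may randomize them before passing them to an analyst. The analyst usually assumes a linear stochastic transitivity model,
$$\mathbb P(\text{item } i \text{ is preferred to item } j)=F(\theta_i-\theta_j),$$
with unknown scores $\theta_1,\dots,\theta_m$. A logistic link $F$ gives the BTL model, and a normal link gives the TM model.

Xu, Sun and Cheng (2024) study this problem with $L$ users. Each user answers each question with probability $p$, and the answers of user $l$ pass through randomized response (RR) at privacy level $\epsilon_l$. Their results are governed by the effective number of comparisons per item,
$$N=mLpB(\boldsymbol\epsilon),\qquad B(\boldsymbol\epsilon)=\frac1L\sum_{l=1}^L\Big(\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}\Big)^2 .$$
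When $F$ is known, they show that the squared error per score is of order $1/N$, up to a logarithm. When $F$ is unknown, they propose in their Section S.1.3 to fit both links and keep the one with the better debiased likelihood. They support this rule by simulation.

We ask how far that rule can be improved. Let $\rho$ be the root mean square distance from the true comparison matrix to the competing model. Our contributions are as follows.

1. **The likelihood rule is suboptimal.** Privacy noise lets the TM fit absorb more noise than the BTL fit. We construct instances with $\rho^2\gtrsim1/N$ on which the rule is almost always wrong (Theorem 1).

2. **The possible improvement is a factor of order $\sqrt m$.** For $N\ge1$, the models can be distinguished if and only if $\rho^2\gtrsim 1/(\sqrt m\,N)$ (Theorems 2 and 3). There is no logarithmic gap, and the privacy levels are arbitrary. To our knowledge, this rate is new even without privacy.

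3. **Selection tolerates stronger privacy than estimation.** If the scores have range at most $1/3$, the critical separation $\rho^\star$ satisfies, for every $N$,
$$(\rho^\star)^2\asymp\min\Big\{1,\ \frac1{\sqrt m}\Big(\frac1N+\frac1{N^2}\Big)\Big\}.\tag{1}$$
For any bounded range, the threshold for selection at a small fixed separation is $N\asymp m^{-1/k^\star}$ for an integer $k^\star$. This integer depends on the range, and (1) is false when the range is large (Theorems 4 and 5).

### 1.1 Related Work

**Private Ranking.** Besides Xu, Sun and Cheng (2024), Cai, Chakraborty and Wang (2025) obtain optimal rates for estimation and top-$K$ recovery under central privacy. Xia and Gu (2026) study private inference for rankings. Our question is the choice of the link.

**Testing Comparison Models.** Logistic and normal links have long been known to be hard to distinguish (Chambers and Cox, 1967; Stern, 1992). The closest minimax results are those of Makur and Singh (2024, 2025), which follow lower bounds of Seshadri and Ugander (2019). They test a given link against arbitrary comparison matrices. For non-private data on the complete graph, their sharp threshold is $\rho^2\asymp1/N$ in our notation. Singh and Davidov (2026) develop lack-of-fit tests against cyclic alternatives. We show that a specified competing link lowers the Makur–Singh threshold by a factor $\sqrt m$.

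**Techniques.** Our test starts from Kolmogorov's cycle criterion, and Lemma 1 uses triangle sums as in Jiang et al. (2011). Estimating a latent-variable network by counts of trees goes back to Bickel, Chen and Levina (2011). Kong and Valiant (2018) show, for regression, that model fit can be assessed with too little data to fit the model. Our lower bounds combine the mixture method (Ingster and Suslina, 2003), moment matching, and the comparison with erasure channels of Polyanskiy and Wu (2017, 2018). The bias behind Theorem 1 is of the type described by Takeuchi (1976).

### 1.2 Paper Organization

Section 2 formulates the problem. Section 3 analyzes the likelihood rule and introduces the four-cycle test. Section 4 gives the minimax results. The supplement contains all proofs.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. For an $m\times m$ matrix, $\|A\|^2=m^{-2}\sum_{i,j}A_{ij}^2$, and $\operatorname{dist}$ refers to this norm. The Euclidean norm is $\|\cdot\|_2$, and $|G|$ is the number of edges of a graph $G$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the score range $\kappa$.

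## 2 Preliminaries on Private Pairwise Rankings

Let $h=0$ denote the BTL model and $h=1$ the TM model. We use the centered links $H_h=2F_h-1$, namely
$$H_0(x)=\tanh(x/2),\qquad H_1(x)=2\Phi(x)-1 .$$
Let $\mathcal M_h$ be the set of matrices $W_{ij}=H_h(\theta_i-\theta_j)$ with $\theta\in\mathbb R^m$. Fix $\kappa>0$, and let $\mathcal M_h(\kappa)$ be the subset with $\theta\in[0,\kappa]^m$.

For $i<j$, record the privatized answer of user $l$ as $x_{ij}^{(l)}=\pm1$, and put $x_{ij}^{(l)}=0$ if it is missing. RR flips an answer with probability $1/(e^{\epsilon_l}+1)$, where $\epsilon_l\in(0,\infty]$. With $\tau_l=\tanh(\epsilon_l/2)$, the observations are therefore independent and satisfy
$$\mathbb P\big(x_{ij}^{(l)}=\pm1\big)=\frac p2\,(1\pm\tau_lW_{ij}).$$
The values $p$ and $\tau_l$ are known, and $N=mp\sum_l\tau_l^2$. The debiased weighted averages of Xu, Sun and Cheng are, after centering and scaling,
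$$X_{ij}=-X_{ji}=\frac mN\sum_{l=1}^L\tau_lx_{ij}^{(l)},\qquad \mathbb EX_{ij}=W_{ij},\qquad \operatorname{Var}X_{ij}\le \frac mN .\tag{2}$$

Let $\mathcal M_h(\kappa,\rho)=\{W\in\mathcal M_h(\kappa):\operatorname{dist}(W,\mathcal M_{1-h})\ge\rho\}$. The minimax selection risk and the critical separation are
$$\mathcal R(\rho)=\inf_{\hat h}\sum_{h=0}^1\ \sup_{W\in\mathcal M_h(\kappa,\rho)}\mathbb P_W(\hat h\ne h),\qquad \rho^\star=\inf\{\rho:\mathcal R(\rho)\le1/2\},$$
where an empty supremum is zero.

The separation can be read off from the scores. Define
$$V(x,y,z)=(x-y)(y-z)(z-x),\qquad V_{ijk}=V(\theta_i,\theta_j,\theta_k),\qquad v(\theta)=m^{-3}\sum_{i,j,k}V_{ijk}^2 .$$

**Lemma 1.** *If $W\in\mathcal M_h(\kappa)$ has scores $\theta$, then $\operatorname{dist}^2(W,\mathcal M_{1-h})\asymp v(\theta)$.*

Thus the two models meet exactly where the scores take at most two values. Our main hard instances lie near this intersection.

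**Example 1.** Put $w=\min_hH_h(\kappa/2)$. Split the items into a lower group of size $\lfloor m/2\rfloor$ and an upper group. Give the lower items score $0$. Give upper item $i$ the score $H_h^{-1}(w+\alpha u_i)$, where $u_i=\pm1$ and $\alpha>0$ is below a small constant. Then $W=W^\circ+\Delta(u)$, where:

- for $i$ upper and $j$ lower, $W^\circ_{ij}=w$ and $\Delta_{ij}(u)=\alpha u_i$;
- for $i,j$ both upper, $W^\circ_{ij}=0$ and $\Delta_{ij}(u)=\alpha'(u_i-u_j)$;
- for $i,j$ both lower, both entries vanish.

Here $\alpha'=\frac12H_h\big(H_h^{-1}(w+\alpha)-H_h^{-1}(w-\alpha)\big)\asymp\alpha$. The matrix $W^\circ$ lies in both models. If each of the three score levels holds at least $m/8$ items, Lemma 1 gives $\operatorname{dist}(W,\mathcal M_{1-h})\asymp\alpha$.

## 3 Model Selection with Private Pairwise Rankings

### 3.1 Suboptimality of the Likelihood Rule

For $p=1$, the debiased loss of Xu, Sun and Cheng is
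$$\mathcal L_h(\theta)=-\sum_{i<j}\Big\{\frac{1+X_{ij}}2\log F_h(\theta_i-\theta_j)+\frac{1-X_{ij}}2\log F_h(\theta_j-\theta_i)\Big\}.$$
Their rule computes the minimizer $\hat\theta_h$ of $\mathcal L_h(\theta)+\lambda\|\theta\|_2^2$ and selects the link with the smaller $\mathcal L_h(\hat\theta_h)$. For fixed $m$ and a fixed privacy level, their penalty $\lambda>0$ is of order at most $1/L$.

**Theorem 1.** *Let $p=1$ and $\epsilon_l=\epsilon<\infty$ for all $l$. There are $c,C>0$, depending only on $\kappa$ and $\epsilon$, with the following property. For every $m$ divisible by $4$ and all large $L$, there is a BTL matrix $W^{(L)}\in\mathcal M_0(\kappa)$ with $\operatorname{dist}^2(W^{(L)},\mathcal M_1)\ge c/N$, such that*
$$\liminf_{L\to\infty}\ \mathbb P_{W^{(L)}}(\text{the likelihood rule selects TM})\ \ge\ 1-C/m .$$

Both models have $m-1$ free parameters, so penalizing the dimension would not help. Debiasing restores the mean of each comparison, but it inflates the variance most for unevenly matched pairs. The TM fit gives those pairs more weight, and so gains a spurious advantage in $m-2$ directions at once.

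### 3.2 Four-Cycle Test

For a skew-symmetric matrix $A$ and distinct items $i,j,k,q$, define
$$\Gamma_{ijkq}(A)=\frac12\Big\{\prod_e(1+A_e)-\prod_e(1-A_e)\Big\},\qquad e\in\{ij,jk,kq,qi\}.$$
Also put $Q_{ijkq}=V_{ijk}+V_{ikq}$.

**Lemma 2.** *If $W\in\mathcal M_0$, then $\Gamma_{ijkq}(W)=0$. If $W\in\mathcal M_1(\kappa)$, then $\Gamma_{ijkq}(W)=\omega_{ijkq}Q_{ijkq}$ with $c\le\omega_{ijkq}\le C$.*

Since $\Gamma$ is multilinear, $\Gamma(X)$ is unbiased for $\Gamma(W)$. The even length of the cycle matters. The product of all four edges cancels, leaving four single edges and four paths. By Lemma S2 below, averages of such acyclic products have variance of order $1/m$ even when $N\asymp1$.

We correlate $\Gamma(X)$ with a data-driven substitute for $V$. Fix an integer $D\ge2$ and a level $\delta\in(0,1)$. Partition $[m]$ into four blocks whose sizes differ by at most one. For each block $R$, put $S=[m]\setminus R$ and proceed as follows.

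1. For $i\in S$ and $1\le a\le D$, compute
$$U_{ia}=\binom{|R|}{a}^{-1}\sum_{J\subset R,\ |J|=a}\ \prod_{r\in J}X_{ir}.$$
2. For $1\le a<b\le D$, let $\widehat V_{ijk}$ be the determinant with rows $(1,U_{sa},U_{sb})$ for $s=i,j,k$.
3. Summing over distinct indices in $S$, compute
$$T=m^{-4}\sum_{i,j,k,q}\widehat V_{ijk}\,\Gamma_{ijkq}(X),\qquad \hat v=m^{-3}\sum_{i,j,k}\widehat V_{ijk}^2 .$$

The test selects TM if, for some $(R,a,b)$,
$$T^2>\frac{KD^2}{\delta}\,\eta\,\hat v,\qquad\text{where}\quad \eta=\frac{N^{-1}+N^{-3}}{m}\tag{3}$$
and $K$ is a sufficiently large absolute constant. Otherwise it selects BTL. The test runs in polynomial time and fits neither model.

## 4 Minimax Rates of Private Model Selection

### 4.1 Selection Above the Estimation Threshold

**Theorem 2.** *For every $\kappa$ there are $D$ and $m_0$ such that the following holds for all $m\ge m_0$ and $\delta\in(0,1)$. The four-cycle test errs with probability at most $\delta/2$ at every $W\in\mathcal M_0$. It also errs with probability at most $\delta/2$ at every $W\in\mathcal M_1(\kappa,\rho)$, provided that*
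$$\rho^2\ge \frac{C_{\kappa,\delta}}{\sqrt m}\big(N^{-1}+N^{-2D}\big).$$

The next theorem applies to every selection procedure and every $N$.

**Theorem 3.** *For every $\kappa$ and $\delta\in(0,1)$ there are $c_{\kappa,\delta}>0$ and $m_0$ such that $\mathcal R(\rho)\ge1-\delta$ whenever $m\ge m_0$ and*
$$\rho^2\le c_{\kappa,\delta}\min\Big\{1,\ \frac{N^{-1}+N^{-2}}{\sqrt m}\Big\}.$$

Together, for every $\kappa$, all large $m$ and all $N\ge1$, they give
$$(\rho^\star)^2\asymp\frac1{\sqrt m\,N}=\frac1{m^{3/2}LpB(\boldsymbol\epsilon)} .$$
This is the geometric mean of the goodness-of-fit rate $1/N$ and the rate $1/(mN)$ for distinguishing two fully specified matrices.

### 4.2 Selection Below the Estimation Threshold

When $N$ is small, the data carry information mainly through averages over trees. For a probability measure $\mu$ on $[0,\kappa]$ and a loopless directed multigraph $G$, define its density
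$$t_h(G,\mu)=\mathbb E\prod_{(i,j)\in G}H_h(\theta_i-\theta_j),\qquad \theta_i\overset{\text{iid}}\sim\mu .$$
Reversing an edge only changes the sign. For a small score range, trees with at most four edges suffice.

**Theorem 4.** *If $\kappa\le1/3$, $N\le1$ and $\rho^2\ge C_{\kappa,\delta}/(\sqrt m\,N^2)$, then $\mathcal R(\rho)\le\delta$. Consequently, for $\kappa\le1/3$ and all large $m$, the rate (1) holds for every $N>0$.*

For a small common privacy level $\epsilon$, the estimation threshold $N\asymp1$ reads $\epsilon\asymp m^{-1/2}(Lp)^{-1/2}$. By (1), the corresponding threshold for selection is $\epsilon\asymp m^{-5/8}(Lp)^{-1/2}$.

For a general range, call $(\mu_0,\mu_1)$ a *$k$-matching pair* if both are probability measures on $[0,\kappa]$ with at least three support points, and $t_0(G,\mu_0)=t_1(G,\mu_1)$ for every tree with at most $k$ edges. Let $k^\star=k^\star(\kappa)$ be the least $k$ for which no such pair exists.

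**Theorem 5.** *For every $\kappa$ we have $4\le k^\star<\infty$, and the following hold.*

*(a) If $m\to\infty$ and $mN^{k^\star}\to\infty$, then $\mathcal R(\rho)\to0$ for every fixed $\rho>0$.*

*(b) If $m\to\infty$ and $mN^{k^\star}\to0$, then $\mathcal R(\rho)\to1$ for every sufficiently small fixed $\rho>0$.*

*(c) We have $k^\star=4$ for $\kappa\le1/3$, and $k^\star\ge6$ for all sufficiently large $\kappa$.*

The score range therefore changes the exponent of the privacy limit, whereas in estimation it changes only constants. In particular, Theorem 4 needs some restriction on $\kappa$. At $N=m^{-1/5}$, the right side of (1) tends to zero, but $\rho^\star$ stays bounded away from zero when $\kappa$ is large.

---

# Supplementary Materials

## S.1 Summary and Extensions

We have determined the minimax selection rate for $N\ge1$ at every score range, and for every $N$ when $\kappa\le1/3$. For larger $\kappa$, we do not determine the value of $k^\star$ or the full separation rate as $N\to0$. The constant in (3) is conservative, and we have not studied the test numerically. The lower bounds concern RR data and do not cover mechanisms that privatize several answers jointly.

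The proofs of Theorems 2 and 3 use only that $\psi=H_0^{-1}\circ H_1$ is smooth and odd, with $\psi'>0$ and $\psi'''>0$. They apply unchanged to any competing link with these properties.

## S.2 Proof

### S.2.1 Notations and Auxiliary Lemmas

We have $\psi(x)=\log\Phi(x)-\log\Phi(-x)$. Hence $\psi'(x)=\nu(x)+\nu(-x)$, where $\nu=\phi/(1-\Phi)$. Sampford (1953) proved that $\nu''>0$ on $\mathbb R$. Therefore
$$\psi'>0\quad\text{and}\quad\psi'''>0\quad\text{on }\mathbb R.\tag{S1}$$

For a probability measure $\mu$ and a link $h$, write $d(x)=\int H_h(x-y)\,\mu(dy)$ and $v(\mu)=\int V^2\,d\mu^{\otimes3}$. Note that $v(\mu)>0$ exactly when $\mu$ has at least three support points.

The following lemmas are proved in Section S.2.3.

**Lemma S1.** *Let $f$ be odd and $C^3$, and let $\theta_1,\dots,\theta_4$ be real, with $\theta_5=\theta_1$. For some $\xi$ with $|\xi|\le\max_{s,t}|\theta_s-\theta_t|$,*
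$$\sum_{s=1}^4f(\theta_s-\theta_{s+1})=\tfrac12\,Q_{1234}\,f'''(\xi).$$
*Taking $\theta_4=\theta_1$ gives the same formula for a triangle, with $V_{123}$ in place of $Q_{1234}$. Moreover, $Q_{1234}+Q_{2314}+Q_{3124}=2V_{123}$.*

**Lemma S2.** *Let $G$ be a directed forest on $[r]$ with at least one edge. Let $g:[m]^r\to\mathbb R$ be deterministic and vanish on tuples with a repeated entry. Then*
$$\operatorname{Var}\Big(m^{-r}\sum_{\mathbf i}g(\mathbf i)\prod_{(s,t)\in G}X_{i_si_t}\Big)\le C_r\,\frac{N^{-1}+N^{-|G|}}m\cdot m^{-r}\sum_{\mathbf i}g(\mathbf i)^2,$$
*where $C_r$ depends only on $r$.*

**Lemma S3.** *Let $P_h$ be the law of the data under link $h$ when the scores are drawn independently from a measure $\mu_h$ on $[0,\kappa]$. Suppose that $t_0(G,\mu_0)=t_1(G,\mu_1)$ for every tree with fewer than $k$ edges. Suppose also that $|t_0(G,\mu_0)-t_1(G,\mu_1)|\le\beta A^{|G|}$ for every $G$, where $A\ge1$. Then there are $c,C>0$, depending only on $\kappa$ and $A$, such that for $N\le c$,*
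$$\operatorname{TV}^2(P_0,P_1)\le\beta^2\big\{m(CN)^k+(CN)^2\big\}.$$

### S.2.2 Proof of All Theorems

**Proof of Theorem 1.** Use Example 1 with $h=0$, equally many signs of each kind, and $\alpha^2=c_1/N$, where $c_1$ is chosen below. The squared separation is of order $c_1/N$.

*Step 1: The limiting data.* Put $\tau=\tanh(\epsilon/2)$ and $n=N/m=L\tau^2$, and define
$$Z^{(L)}_{ij}=\frac{\sqrt n\,(X_{ij}-W^\circ_{ij})}{\sqrt{1-(W_{ij}^\circ)^2}},\qquad i<j .$$
Here $n\operatorname{Var}X_{ij}=1-\tau^2W_{ij}^2$. By the central limit theorem, $Z^{(L)}$ converges in law to a normal vector $Z$ with independent coordinates. Their variance is $1$ within a group and
$$s^2=\frac{1-\tau^2w^2}{1-w^2}>1$$
across the groups. Since $nm^2\alpha^2=c_1m$, we also have $\|\mathbb EZ\|_2^2\le Cc_1m$.

*Step 2: The fitted losses.* Let $\theta_h^\circ$ be the centered scores that generate $W^\circ$ under link $h$. With probability tending to one, all $|X_{ij}|<1$. The penalized loss is then convex, because both links are log-concave, and its minimizer is centered.

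At $(X,\lambda)=(W^\circ,0)$, the gradient vanishes at $\theta_h^\circ$ and the Hessian is positive definite on $\mathbf 1^\perp$. By the implicit function theorem, $\hat\theta_h$ is a smooth function of $(X,\lambda)$ near this point. Thus $\hat\theta_h-\theta^\circ_h=O_p(n^{-1/2})$, and the penalty moves $\hat\theta_h$ by only $O_p(1/n)$.

Up to a term free of $h$ and $\theta$, the loss is a sum of Bernoulli Kullback–Leibler divergences. Its quadratic approximation is
$$\frac12\sum_{i<j}\frac{\{X_{ij}-H_h(\theta_i-\theta_j)\}^2}{1-(W_{ij}^\circ)^2}.$$
Linearizing $H_h$ at $\theta_h^\circ$ and minimizing gives
$$2n\{\mathcal L_0(\hat\theta_0)-\mathcal L_1(\hat\theta_1)\}=\|\Pi_1Z^{(L)}\|_2^2-\|\Pi_0Z^{(L)}\|_2^2+o_p(1).\tag{S2}$$
Here $\Pi_h$ is the orthogonal projection onto $\{\mathsf Ay+g_h\mathsf By:y\in\mathbb R^m\}$. The vector $\mathsf Ay$ has entries $y_i-y_j$ on pairs within a group and zeros elsewhere. The vector $\mathsf By$ is its analogue for pairs across the groups. Finally,
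$$g_h=\frac{H_h'(H_h^{-1}(w))}{H_h'(0)\sqrt{1-w^2}} .$$
Since $H_1=H_0\circ\psi$, we have $g_1/g_0=\psi'(H_1^{-1}(w))/\psi'(0)$. This exceeds one, by (S1) and $\psi''(0)=0$.

*Step 3: The bias.* Let $y^1,\dots,y^{m-2}$ be an orthonormal basis of the vectors that sum to zero on each group. The vectors $\mathsf Ay^r/\sqrt{m/2}$ and $\mathsf By^r/\sqrt{m/2}$ together form an orthonormal system. The remaining direction, which shifts one group against the other, is orthogonal to this system and common to both projections.

Let $a_r,b_r$ be the coordinates of $Z$ in this system. They are independent normal variables with variances $1$ and $s^2$. The limit in law of (S2) is
$$\sum_{r=1}^{m-2}\Big\{\frac{(a_r+g_1b_r)^2}{1+g_1^2}-\frac{(a_r+g_0b_r)^2}{1+g_0^2}\Big\}.$$
Its mean is at least
$$(m-2)(s^2-1)\Big(\frac{g_1^2}{1+g_1^2}-\frac{g_0^2}{1+g_0^2}\Big)-\|\mathbb EZ\|_2^2 .$$
For $c_1$ small in terms of $\kappa$ and $\epsilon$, this is at least a positive constant times $m$. The variance is at most $C(m+\|\mathbb EZ\|_2^2)\lesssim m$. Chebyshev's inequality and the portmanteau theorem complete the proof. ∎

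**Proof of Theorem 2.** Fix $(R,a,b)$. All sums below are over distinct indices in $S$. The array $U$ uses only pairs between $S$ and $R$, whereas $\Gamma(X)$ uses only pairs within $S$. Therefore
$$T':=\mathbb E(T\mid U)=m^{-4}\sum\widehat V_{ijk}\Gamma_{ijkq}(W).$$
Each of the eight monomials of $\Gamma$ is a forest on four vertices. Lemma S2 gives
$$\mathbb E\{(T-T')^2\mid U\}\le K_0\,\eta\,\hat v\tag{S3}$$
for an absolute constant $K_0$.

Under the BTL model, $T'=0$ by Lemma 2. There are at most $2D^2$ choices of $(R,a,b)$. With $K\ge4K_0$, Markov's inequality and a union bound prove the first claim.

Now assume the TM model and write $v=v(\theta)$. Every triple avoids one of the four blocks, so we may fix a block $R$ for which $m^{-3}\sum V_{ijk}^2\ge v/4$.

*Step 1: The ideal weights.* By the last identity of Lemma S1 and the Cauchy–Schwarz inequality,
$$\sum_{i,j,k,q}Q_{ijkq}^2\ge\frac49\sum_{i,j,k,q}V_{ijk}^2 .$$
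Since $\Gamma_{ijkq}=\Gamma_{kqij}$ and $V_{kqi}=V_{ikq}$, Lemma 2 gives, for large $m$,
$$m^{-4}\sum V_{ijk}\Gamma_{ijkq}(W)=\frac1{2m^4}\sum\omega_{ijkq}Q_{ijkq}^2\gtrsim v,\qquad m^{-4}\sum\Gamma_{ijkq}(W)^2\lesssim v.\tag{S4}$$

*Step 2: Approximating the ideal weights.* For $f,g\in C^2[0,\kappa]$, let $V^{f,g}_{ijk}$ be the determinant with rows $(1,f(\theta_s),g(\theta_s))$, $s=i,j,k$. Newton's interpolation formula expresses it through divided differences:
$$V_{ijk}^{f,g}=V_{ijk}\big(f[\theta_i,\theta_j]\,g[\theta_i,\theta_j,\theta_k]-g[\theta_i,\theta_j]\,f[\theta_i,\theta_j,\theta_k]\big).\tag{S5}$$
If $f$ and $g$ are within $2\gamma\le1$ of $x$ and $x^2$ in the $C^2$ norm, then $V^{f,g}_{ijk}=V_{ijk}(1+O(\gamma))$. By (S4) and the Cauchy–Schwarz inequality, we can fix $\gamma=\gamma(\kappa)$ so that all such $f,g$ satisfy
$$m^{-4}\sum V^{f,g}_{ijk}\Gamma_{ijkq}(W)\gtrsim v.\tag{S6}$$

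For each probability measure $\mu$ on $[0,\kappa]$, the function $d$ is smooth with $d'>0$. Approximating $d^{-1}$ and its square in $C^2$ gives polynomials $\pi_1,\pi_2$ with
$$\|\pi_1\circ d-x\|_{C^2}<\gamma,\qquad\|\pi_2\circ d-x^2\|_{C^2}<\gamma .$$
The map $\mu\mapsto d$ is continuous from the weak topology to $C^2[0,\kappa]$, so these inequalities persist near $\mu$. By compactness, finitely many pairs of polynomials serve all $\mu$. Let $D\ge2$ bound their degrees.

Apply this to the empirical measure of the scores in $R$. We have $\mathbb EU_{ia}=u_a(\theta_i)$, where $u_a(x)$ averages $\prod_{s\le a}H_1(x-\theta_{r_s})$ over distinct $r_1,\dots,r_a\in R$. The function $d^a$ is the same average with repetitions allowed, so $\|u_a-d^a\|_{C^2}=O(1/m)$.

For $m\ge m_0$, (S6) therefore holds for some $f,g$ in the span of $1,u_1,\dots,u_D$ with bounded coefficients. The rows of $U$ are independent, so $\mathbb E\widehat V_{ijk}=V_{ijk}^{u_a,u_b}$. Expanding (S6) bilinearly shows that, for some $a<b$,
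$$|\mathbb ET|\ge cv.\tag{S7}$$

*Step 3: Fluctuations.* Fix this pair $(a,b)$ and put $\zeta=N^{-1}+N^{-2D}$. Expanding $U_{ia}$ in the independent centered variables $X_{ir}-W_{ir}$ and using (2) gives
$$\operatorname{Var}U_{ia}\le\sum_{j=1}^a\binom aj^2\binom{|R|}j^{-1}\Big(\frac mN\Big)^j\lesssim N^{-1}+N^{-D}.$$
The determinant $\widehat V_{ijk}$ is a signed sum of six products of two independent such variables, whose means lie in $[-1,1]$. Hence $\operatorname{Var}\widehat V_{ijk}\lesssim\zeta$. By (S5), $|\mathbb E\widehat V_{ijk}|\lesssim|V_{ijk}|$, and so $\mathbb E\hat v\lesssim v+\zeta$.

Write $T'=m^{-3}\sum\bar\Gamma_{ijk}\widehat V_{ijk}$, where $\bar\Gamma_{ijk}=m^{-1}\sum_q\Gamma_{ijkq}(W)$. By (S4), $m^{-3}\sum\bar\Gamma_{ijk}^2\lesssim v$. Determinants on disjoint triples are independent, and each triple meets at most $9m^2$ triples. It follows that $\operatorname{Var}T'\lesssim\zeta v/m$. Combining this with (S3) and $\eta\le2\zeta/m$ yields
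$$\operatorname{Var}T+\eta\,\mathbb E\hat v\lesssim\frac{\zeta(v+\zeta)}m .$$

If $v\ge M\zeta/\sqrt m$ with $M\ge1$, the right side is at most $2v^2/M$. By (S7) and Chebyshev's inequality, $|T|>cv/2$ except with probability $O(1/M)$. By Markov's inequality, the threshold in (3) is below $c^2v^2/4$ except with probability $O(1/(\delta M))$. Take $M$ large and apply Lemma 1. ∎

**Proof of Theorem 3.** It suffices to find priors that give mass at least $1-\delta/4$ to $\mathcal M_0(\kappa,\rho)$ and $\mathcal M_1(\kappa,\rho)$, respectively, and whose data laws satisfy $\operatorname{TV}(P_0,P_1)\le\delta/2$.

Both constructions below have three score levels. For large $m$, each level holds at least $m/8$ items with probability at least $1-\delta/4$. On this event, Lemma 1 gives separation of order $\alpha$.

*Step 1: The term $N^{-1}$.* Use Example 1 with independent uniform signs $u_i$, and let $P_\circ$ be the data law at $W^\circ$. For a single observation $x_{ij}^{(l)}$, the likelihood ratios at $u$ and $u'$ have $P_\circ$-inner product
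$$1+\frac{p\tau_l^2\,\Delta_{ij}(u)\Delta_{ij}(u')}{1-\tau_l^2(W_{ij}^\circ)^2}.$$
The map $\Delta$ is linear in $u$. Multiplying over the observations and using $1+z\le e^z$ gives
$$1+\chi^2(P_h\|P_\circ)\le\mathbb E\exp(u^\top\Sigma u'),$$
where $u'$ is an independent copy of $u$ and $\Sigma$ is positive semidefinite. For every real vector $y$,
$$y^\top\Sigma y\lesssim\frac Nm\sum_{i<j}\Delta_{ij}(y)^2\lesssim N\alpha^2\|y\|_2^2 .$$
Averaging first over $u'$, we obtain
$$1+\chi^2(P_h\|P_\circ)\le\mathbb E\exp\big(\|\Sigma u\|_2^2/2\big)\le\exp(CmN^2\alpha^4).$$
Let $\alpha^2$ be a small multiple of $\min\{1,1/(\sqrt m\,N)\}$. Then both $P_0$ and $P_1$ are within $\delta/4$ of $P_\circ$ in total variation. This proves the theorem when $N$ exceeds any given positive constant.

*Step 2: The term $N^{-2}$.* Let $\mu_h(\pi,s,\alpha)$ put mass $\pi$ at $0$ and mass $(1-\pi)/2$ at each of $H_h^{-1}(s\pm\alpha)$. Near $(1/2,w,0)$, each density $t_h(G,\mu_h)$ is smooth in $(\pi,s,\alpha)$ and even in $\alpha$. At $\alpha=0$ it does not depend on $h$.

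After isolated vertices are removed, the density is a sum of at most $9^{|G|}$ products of at most $3|G|$ factors from a fixed finite list of smooth functions. Its derivatives of order at most two are therefore bounded by $C^{|G|}$.

By antisymmetry, the single edge and the three-edge path have density zero. The other trees with at most three edges have densities $\pm\mathbb Ed^2$ and $\pm\mathbb Ed^3$. At $\alpha=0$,
$$\mathbb Ed^2=\pi(1-\pi)s^2,\qquad\mathbb Ed^3=\pi(1-\pi)(2\pi-1)s^3 .$$
The Jacobian of this pair in $(\pi,s)$ has determinant $-w^4/4\ne0$ at $(1/2,w)$.

Take $\mu_1=\mu_1(1/2,w,\alpha)$. For small $\alpha$, the implicit function theorem gives $(\pi_\alpha,s_\alpha)$ such that $\mu_0=\mu_0(\pi_\alpha,s_\alpha,\alpha)$ has the same two moments under the BTL link. By local uniqueness, this smooth solution is even in $\alpha$, so it equals $(1/2,w)+O(\alpha^2)$.

Thus $(\mu_0,\mu_1)$ is a $3$-matching pair, and
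$$|t_0(G,\mu_0)-t_1(G,\mu_1)|\le\alpha^2A^{|G|}$$
for every $G$ and some $A=A(\kappa)$. For $N\le c$, Lemma S3 gives $\operatorname{TV}^2(P_0,P_1)\lesssim\alpha^4(mN^4+N^2)$. Taking $\alpha^2$ to be a small multiple of $\min\{1,1/(\sqrt m\,N^2)\}$ completes the proof. ∎

**Proof of Theorem 4.** For $x,y,z$ drawn independently from a measure $\mu$ on $[0,\kappa]$, put
$$Y=H_h(x-y)+H_h(y-z)+H_h(z-x),\qquad V_d=V(d(x),d(y),d(z)),$$
and define
$$\Psi=\mathbb E(YV_d)+0.95\,\mathbb EV_d^2 .$$
Each monomial of $YV_d$ integrates to the density of a forest with four edges. Each monomial of $V_d^2$ integrates to a product of moments $\mathbb Ed^j$ with $j\le4$. So $\Psi$ is a polynomial, the same for both links, in densities of trees with at most four edges.

*Under the TM link,* $-H_1'''\le2\phi(0)$, and $d'\ge2\phi(1/3)$ on $[0,\kappa]$. Lemma S1 gives
$$-YV_d\le\frac{\phi(0)}{\{2\phi(1/3)\}^3}\,V_d^2=\frac\pi4e^{1/6}\,V_d^2\le0.93\,V_d^2 .$$

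*Under the BTL link,* the addition formula for $\tanh$ gives $Y=-H_0(x-y)H_0(y-z)H_0(z-x)$ and
$$d(x)-d(y)=H_0(x-y)\int\{1-H_0(x-t)H_0(y-t)\}\,\mu(dt).$$
The integrand is positive and at most $1+\kappa^2/16\le145/144$. Hence
$$-YV_d\ge(144/145)^3\,V_d^2\ge0.97\,V_d^2 .$$

Since $|V_d|\asymp|V|$, we conclude that
$$\Psi\ge c\,v(\mu)\ \text{ under TM},\qquad\Psi\le-c\,v(\mu)\ \text{ under BTL}.\tag{S8}$$

Now let $\mu$ be the empirical measure of the scores. For a tree $G$ on $[r]$, define
$$\hat t(G)=m^{-r}\sum_{\mathbf i\text{ distinct}}\ \prod_{(s,t)\in G}X_{i_si_t},$$
clipped to $[-1,1]$. Omitting repeated indices causes a bias of order $1/m$. Together with Lemma S2, this gives
$$\mathbb E\{\hat t(G)-t_h(G,\mu)\}^2\le C_r\Big(\frac{N^{-1}+N^{-|G|}}m+\frac1{m^2}\Big).\tag{S9}$$
For $N\le1$, the plug-in estimate therefore satisfies $\mathbb E(\widehat\Psi-\Psi)^2\lesssim1/(mN^4)$.

Select TM when $\widehat\Psi>0$. The risk bound follows from (S8), Lemma 1 and Markov's inequality. Combining it with Theorems 2 and 3 and the trivial bound $\rho^\star\le1$ gives (1). ∎

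**Proof of Theorem 5.**

*Step 1: Finiteness and part (b).* Suppose that a $k$-matching pair exists, and draw the scores independently from its measures. By the law of large numbers and Lemma 1, the separation exceeds some fixed $\rho_0>0$ with probability tending to one. Lemma S3, with $A=1$ and $\beta=2$, then shows that
$$mN^{k+1}\to0\quad\Longrightarrow\quad\mathcal R(\rho)\to1\ \text{ for all }\rho\le\rho_0.\tag{S10}$$

At $N=m^{-1/(4D+1/2)}$, Theorem 2 gives $\mathcal R(\rho)\to0$ for every fixed $\rho>0$, while $mN^{4D+1}\to0$. Hence no $4D$-matching pair exists, and $k^\star\le4D$. The proof of Theorem 3 provides a $3$-matching pair, so $k^\star\ge4$. Part (b) is (S10) with $k=k^\star-1$.

*Step 2: Part (a).* By Lemma 1, the empirical score measure of a $\rho$-separated matrix satisfies $v(\mu)\ge c\rho^2$. The measures satisfying this inequality form a weakly compact set. Map this set, under each link, to the vector of densities of all trees with at most $k^\star$ edges.

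The two images are compact, and they are disjoint by the definition of $k^\star$. They are therefore a positive distance apart. By (S9), selecting the image nearer to the vector $(\hat t(G))_G$ is uniformly consistent when $mN^{k^\star}\to\infty$.

*Step 3: Part (c).* For $\kappa\le1/3$, (S8) excludes a $4$-matching pair. It remains to construct a $5$-matching pair for large $\kappa$.

For $0<b_1<b_2<b_3<1$, cut $[-1,1]$ at the points $\pm b_j$ into seven intervals $[c_j-q_j,c_j+q_j]$, $j=-3,\dots,3$. Then $\sum_jq_j=1$ and $c_0=0$. For $z\in(0,1)$ and large $M$, let $\mu_{h,M}$ put mass $q_j$ at $jM$ for $j\ne0$, and mass $q_0/2$ at each of $\pm\frac12H_h^{-1}(\sqrt z)$.

This measure is symmetric, so every tree with an odd number of edges has density zero. Put $d_2(x)=\int H_h(x-y)d(y)\,\mu_{h,M}(dy)$. Up to sign, the trees with two or four edges have densities
$$\mathbb Ed^2,\qquad\mathbb Ed^4,\qquad\mathbb E(d^2d_2),\qquad\mathbb Ed_2^2 .$$
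Let $f=d_2+(1-d^2)/2$. Since $\mathbb Ed_2=-\mathbb Ed^2$, these four densities are determined by
$$\Lambda_{h,M}(b,z)=\Big(\mathbb Ed^2,\ \mathbb E(fd^2),\ \mathbb Ef^2,\ \mathbb E(5d^4+20fd^2+4f^2)\Big).$$

As $M\to\infty$, comparisons between different blocks become deterministic. At the atom $j\ne0$ we get $d\to c_j$ and
$$d_2\to\frac12\int_{-1}^{c_j-q_j}t\,dt-\frac12\int_{c_j+q_j}^1t\,dt=\frac{c_j^2+q_j^2-1}2,$$
so $f\to q_j^2/2$. At the two central atoms, the same calculation gives $d^2\to q_0^2z/4$ and $f\to q_0^2(4-3z)/8$. Thus $\Lambda_{h,M}$ converges locally uniformly to a polynomial map $\Lambda$ that does not depend on $h$.

Integrating $t^2$ and $t^4$ over the seven intervals gives
$$\sum_j(3c_j^2q_j+q_j^3)=1,\qquad\sum_j(5c_j^4q_j+10c_j^2q_j^3+q_j^5)=1 .$$
Hence the fourth coordinate of $\Lambda$ equals $1+q_0^5z(1-z)$. At $z=0$, the first three coordinates are
$$\tfrac13\Big(1-\sum q_j^3\Big),\qquad\tfrac12\sum c_j^2q_j^3,\qquad\tfrac14\sum q_j^5 .$$
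With $q=q_{j-1}$ and $q'=q_j$, the derivative of these three sums with respect to $b_j$ is the row
$$\Big(3(q^2-q'^2),\ \ 3b_j^2(q^2-q'^2)-4b_j(q^3+q'^3)+q^4-q'^4,\ \ 5(q^4-q'^4)\Big).$$

Choose $b$ so that $(q_0,q_1,q_2,q_3)=(1,1,2,3)/13$. For $j=1$, only the middle entry is nonzero. For $j=2,3$, the ratios $\frac53(q^2+q'^2)$ of the last entry to the first are different. So the three rows are linearly independent. At $z=0$, the fourth coordinate has zero derivative in $b$ and derivative $q_0^5$ in $z$. The Jacobian of $\Lambda$ is therefore nonsingular at $(b,0)$, and hence at $(b,z_0)$ for some small $z_0>0$.

Let $y_0=\Lambda(b,z_0)$, and take a small closed ball around $y_0$ on which a local inverse $\Lambda^{-1}$ is defined. For large $M$ and either $h$, the continuous map
$$y\mapsto y_0+y-\Lambda_{h,M}(\Lambda^{-1}(y))$$
sends the ball into itself. By Brouwer's theorem it has a fixed point, so both $\Lambda_{0,M}$ and $\Lambda_{1,M}$ take the value $y_0$. The two resulting measures have eight atoms each. After translation, they form a $5$-matching pair for every $\kappa\ge6M$. ∎

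### S.2.3 Proof of All Lemmas

**Proof of Lemma 1.** Put $A_{ij}=H_{1-h}^{-1}(W_{ij})$. This matrix is skew-symmetric with bounded entries. We first show that
$$|A_{ij}+A_{jk}+A_{ki}|\asymp|V_{ijk}|.\tag{S11}$$
For $h=1$, we have $A_{ij}=\psi(\theta_i-\theta_j)$, and (S11) follows from Lemma S1 and (S1).

For $h=0$, let $a,b\ge0$ be the gaps between the three ordered scores, and put $a'=\psi^{-1}(a)$ and $b'=\psi^{-1}(b)$. Since $\psi$ is bi-Lipschitz on compact sets,
$$a'+b'-\psi^{-1}(a+b)\asymp\psi(a'+b')-\psi(a')-\psi(b')\asymp a'b'(a'+b')\asymp ab(a+b).$$
This is (S11).

For the upper bound on the distance, take $\theta_i'=m^{-1}\sum_kA_{ik}$. Then
$$A_{ij}-(\theta'_i-\theta'_j)=m^{-1}\sum_k(A_{ij}+A_{jk}+A_{ki}).$$
Since $H_{1-h}$ is Lipschitz, Jensen's inequality gives $\operatorname{dist}^2(W,\mathcal M_{1-h})\lesssim v(\theta)$.

For the lower bound, let $W'\in\mathcal M_{1-h}$ have arbitrary scores $\theta'$. As $A$ is bounded and $H_{1-h}'>0$,
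$$\min\{1,|A_{ij}-\theta_i'+\theta'_j|\}\lesssim|W_{ij}-W'_{ij}| .$$
The triangle sum in (S11) is bounded, and it is unchanged by subtracting score differences. Therefore
$$|V_{ijk}|\lesssim|W_{ij}-W_{ij}'|+|W_{jk}-W'_{jk}|+|W_{ki}-W'_{ki}| .$$
Squaring and averaging gives $v(\theta)\lesssim\|W-W'\|^2$. ∎

**Proof of Lemma 2.** Since $(1+t)/(1-t)=\exp\{H_0^{-1}(t)\}$,
$$\Gamma_{ijkq}(W)=\frac12\prod_e(1-W_e)\cdot\Big(\exp\Big\{\sum_eH_0^{-1}(W_e)\Big\}-1\Big).$$
Under the BTL model, the exponent telescopes to zero. Under the TM model, it equals $\frac12Q_{ijkq}\psi'''(\xi)$ with $|\xi|\le\kappa$, by Lemma S1. The claim follows from (S1), since the exponent is bounded and $|W_e|\le H_1(\kappa)<1$. ∎

**Proof of Lemma S1.** Put $a_s=\theta_s-\theta_{s+1}$, so that $a_1+a_2+a_3+a_4=0$. Let $r=(a_1+a_2,\ a_1+a_3,\ a_2+a_3)$. Integrating three times and using that $f$ is odd,
$$r_1r_2r_3\int_{[-1/2,1/2]^3}f'''(r\cdot t)\,dt=-2\sum_{s=1}^4f(a_s).$$
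At the corners of the cube, $r\cdot t$ takes the values $\pm a_s$. The integral therefore equals $f'''(\xi)$ for some $|\xi|\le\max_s|a_s|$.

The choice $f(x)=x^3$ gives $\sum a_s^3=-3r_1r_2r_3$. The sum of cubed increments around a triangle is $3V$, so splitting the cycle along a diagonal also gives $\sum a_s^3=3Q_{1234}$. Hence $r_1r_2r_3=-Q_{1234}$, which proves the first identity.

For the last identity, add the cubed increments around the three cycles. Each edge of the triangle $123$ appears twice, and the edges at vertex $4$ cancel. ∎

**Proof of Lemma S2.** Write $X=W+\xi$ and expand the product. The centered statistic is a sum of terms $Y_J$, one for each nonempty edge set $J\subset G$, with $\xi$ on the edges of $J$ and $W$ on the other edges.

Suppose that $J$ has $j$ edges and touches $n$ vertices. Since $G$ is a forest, $n\ge j+1$. The summands of $Y_J$ indexed by $\mathbf i$ and $\mathbf i'$ are uncorrelated unless the two tuples map $J$ onto the same set of unordered pairs. For each $\mathbf i$, there are at most $n!\,m^{r-n}$ such tuples $\mathbf i'$.

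Using (2), $|W_{ij}|\le1$ and $2|g(\mathbf i)g(\mathbf i')|\le g(\mathbf i)^2+g(\mathbf i')^2$, we obtain
$$\mathbb EY_J^2\le n!\,m^{-n}\Big(\frac mN\Big)^j\,m^{-r}\sum g^2\le\frac{r!}{mN^j}\,m^{-r}\sum g^2 .$$
There are fewer than $2^r$ sets $J$, and $N^{-j}\le N^{-1}+N^{-|G|}$. The claim follows. ∎

**Proof of Lemma S3.** We use the following result of Polyanskiy and Wu (2017, Propositions 14 and 15; see also 2018, Section 4). Say that a channel $y\mapsto x$ has contraction coefficient at most $q$ if $I(U;x)\le q\,I(U;y)$ for every Markov chain $U\to y\to x$. Suppose that such channels act independently on the coordinates of an arbitrary random vector. Replace each of them by the channel that reveals its input with the corresponding probability $q$ and erases it otherwise. Then the mutual information between the outputs and any variable $U$ preceding the inputs in the Markov chain does not decrease.

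*Step 1: Reduction to erasures.* Flipping a bit with probability $(1-\tau)/2$ has contraction coefficient $\tau^2$, as recalled in the same papers. Our channel for user $l$ thus has coefficient at most $p\tau_l^2$.

Let $P_h'$ be the data law when each raw answer of user $l$ is revealed independently with probability $p\tau_l^2$. Take $U=h$ uniform on $\{0,1\}$. Pinsker's inequality and the cited result give
$$\tfrac12\operatorname{TV}^2(P_0,P_1)\le I(h;\text{RR data})\le I(h;\text{erased data})\le\tfrac12\operatorname{KL}(P_0'\|P_1').$$
The last inequality uses $I(h;\text{erased data})=\min_P\frac12\sum_h\operatorname{KL}(P_h'\|P)$.

*Step 2: One component.* The revealed answers form a random multigraph whose law does not depend on $h$. Given this multigraph, the answers on different components are independent, so their divergences add.

On a component $G$, a sign pattern $\sigma$ has probability
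$$2^{-|G|}\sum_{J\subset G}t_h(J,\mu_h)\prod_{e\in J}\sigma_e\ \ge\ \Big(\frac{1-\bar w}2\Big)^{|G|},\qquad\bar w=\max_hH_h(\kappa)<1 .$$
By $\operatorname{KL}\le\chi^2$ and Parseval's identity, the divergence on $G$ is at most
$$(1-\bar w)^{-|G|}\sum_{J\subset G}\{t_0(J,\mu_0)-t_1(J,\mu_1)\}^2\le\beta^2C_1^{|G|},\qquad C_1=\frac{2A^2}{1-\bar w}.$$
Densities multiply over components. The divergence therefore vanishes if $G$ is a tree with fewer than $k$ edges.

*Step 3: Summing over components.* We bound the probability that $G$ is a component by the probability that all its edges are revealed. On each pair of items, the revealing probabilities sum over users to $N/m$. By Cayley's formula, trees on $r$ vertices contribute at most $\beta^2$ times
$$\binom mr r^{r-2}\Big(\frac{C_1N}m\Big)^{r-1}\le m\,(eC_1N)^{r-1}.$$
For small $N$, the sum over $r\ge k+1$ is at most $m(CN)^k$.

Every other connected multigraph on $r\le m$ vertices consists of a spanning tree and a nonempty set of extra edges, which may be parallel edges. Summing over these extra sets multiplies the preceding bound by at most
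$$\exp\Big(\frac{C_1Nr^2}m\Big)-1\le\frac{C_1Nr^2}m\,e^{C_1Nr}.$$
These multigraphs therefore contribute at most
$$\beta^2\sum_{r\ge2}(eC_1N)^{r-1}\,C_1Nr^2e^{C_1Nr}\le\beta^2(CN)^2$$
when $N\le c$. Adding the two contributions proves the lemma. ∎
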